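# Direct Sparse-Change Learning in Markov Networks without Overlap: A Polynomial–Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Markov networks $P$ and $Q$ on $m$ variables differ in $d$ edges and are otherwise arbitrary. Known guarantees for recovering these edges directly need a bounded or sub-Gaussian density ratio. When the changes have a fixed size, such guarantees are void or exponential in $d$, because the two samples do not overlap. We determine when this cost can be avoided. Suppose that the $k$-th derivatives of the gradient of the log-normalization term are bounded by $M_k$. If $\sum_k M_{k-1}/M_k=\infty$, an efficient estimator recovers the changes from $n_p=O(\log m)$ and $n_q=d^{O(1)}\log m$ samples, with no bound on the ratio. If the series converges and the weakest change is a sufficiently small constant, every estimator needs $e^{\Omega(d)}\log m$ samples. The boundary is therefore the Denjoy–Carleman condition for quasi-analyticity. In the analytic case the minimax sample size is $d^{\Theta(\log(1/\eta))}\log m$, where $\eta$ is the size of the weakest change. This case includes dense networks with hidden variables, weak nonparametric potentials of any order, and ferromagnets in a field at every temperature.

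## 1. Introduction

Data recorded under two conditions, such as gene expression before and after a treatment, often differ in a small fraction of their interactions. The interactions that stay the same may be numerous, nonlinear, or mediated by variables that nobody measured. One would like to find the changes without modelling the rest.

The obvious approach is to learn two Markov networks (MNs) and subtract them. This works for well-specified families, such as fully observed Ising models of bounded width [7]. For Gaussian MNs there is also a direct method based on a matrix identity [6]. Neither is available when the common part of the two networks has an unknown form.

The density ratio $p/q$ cancels the common part, whatever it is. Liu et al. [2] fitted a sparse log-linear model to this ratio by the Kullback–Leibler importance estimation procedure (KLIEP). Liu, Suzuki, Relator, Sese, Sugiyama and Fukumizu [1] proved that KLIEP recovers $d$ changed edges from $\Omega(d^2\log m)$ samples when the ratio is bounded. For a sub-Gaussian ratio they require $n_q=\Omega(n_p^2)$ in addition. Fazayeli and Banerjee [3] obtained $\ell_2$ consistency from $\Omega(d\log m)$ samples, and Kim, Liu and Kolar [4] developed inference. Both works again impose regularity conditions on the ratio.

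These conditions are severe. If $d$ disjoint edges of the uniform distribution on $\{\pm1\}^m$ each change by $b$, the ratio has variance $(1+\tanh^2 b)^d-1$ under $Q$. Hence the individual changes must vanish as $d$ grows, or else the constants in the theorems are exponential in $d$. This reflects the cost of the importance sampling on which KLIEP is built [8, 9]. It leaves the motivating question of [1] open: *can changes of a fixed size be found from $\mathrm{poly}(d)\log m$ samples, without knowing the type of either network?*

We answer this question in terms of the smoothness of the log-normalization term, of which [1] controls three derivatives. Let $M_k$ bound the $k$-th derivatives of its gradient.

- If $\sum_k M_{k-1}/M_k=\infty$, the answer is yes, and the ratio assumption can be dropped (Theorem 1).
- If $\sum_k M_{k-1}/M_k<\infty$, the answer is no for every estimator (Theorem 2). In particular, no finite number of derivative bounds can replace the ratio assumption.
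- No intermediate growth occurs on this scale of classes. In the analytic case we determine the exponent of $d$ up to a constant factor (Theorem 3).

To our knowledge, Theorem 1 is the first guarantee for networks of unrestricted type that is subexponential in $d$ for changes of a fixed size.

The closest lower bounds are those of Gangrade, Nazer and Saligrama [5], who also ask which assumptions make the sparsity of a change useful. Their exponential bounds come from nearly frozen cliques and grow with the degree of the networks. Ours grow with the number of changes, and they hold although the Fisher information is well conditioned and $Q$ is nearly uniform.

The estimator extrapolates from $Q$ instead of reweighting its samples, and it borrows several ideas. Cumulant expansions of free energy differences go back to Zwanzig [12]. Continuing a log-partition function through a zero-free region is Barvinok's method [13], where the model is known and the cost is computational. Polynomial inequalities have replaced bounded ratios in transfer learning [14]. Our extrapolation scheme is Bang's proof of the Denjoy–Carleman theorem [10, 11], run as an algorithm. The contribution here is the statistical theory: the recovery guarantee, the hard instances, and the fact that the two meet at the same boundary.

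Section 2 formulates the problem and the estimator. Section 3 states the results and Section 4 proves them from a series of lemmas. Section 5 verifies the assumptions for several families, and Section 6 discusses consequences and limitations. The Appendix proves the lemmas and propositions.

## 2. Direct Change Learning by Extrapolation

### 2.1 Problem Formulation

We observe $n_p$ independent samples from $P$ and, independently, $n_q$ from $Q$. Both are laws of $x=(x_1,\dots,x_m)$, $m\ge2$, whose coordinates lie in arbitrary measurable spaces. Let $E$ be a set of pairs $t=(u,v)$ with $u\ge v$. Each pair has a known real feature $f_t(x)=\psi_t(x_u,x_v)$. Define
$$
N(\theta)=\mathbb E_q\,e^{\theta^\top f},\qquad dQ_\theta=\frac{e^{\theta^\top f}}{N(\theta)}\,dQ,\qquad \mu(\theta)=\nabla\log N(\theta)=\mathbb E_\theta f .
$$
The model is $P=Q_{\theta^*}$ with $Q$ unknown. The goal is to recover $S=\{t:\theta_t^*\ne0\}$, where $|S|\le d$. The *binary setting* means $x\in\{\pm1\}^m$, $E=\{(u,v):u>v\}$ and $f_{uv}=x_ux_v$.

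The *width* of a real or complex parameter is $\|\theta\|_w=\max_u\sum_{t\ni u}|\theta_t|$. For $\beta>0$ put
$$
\Theta=\{\theta\in\mathbb R^E:\|\theta\|_w\le\beta\},\qquad D=\max(1,\beta d),\qquad \Theta_D=\{\theta\in\Theta:\|\theta\|_1\le D\}.
$$
A width bound limits the change at each node and allows the total change to grow with $d$.

### 2.2 Density Ratio Estimation and Its Limit

The true parameter minimizes the convex function
$$
\mathcal L(\theta)=\log N(\theta)-\theta^\top\mathbb E_pf .
$$
KLIEP replaces both expectations by sample averages and adds $\lambda\|\theta\|_1$.

Consider the example of Section 1. Let $a=\tanh b>0$, and let $\bar f$ be the average of the $d$ changed features. By Hoeffding's inequality, with probability at least $1-(n_q+1)e^{-a^2d/32}$, every sample from $Q$ has $\bar f<a/4$ while the sample mean of $\bar f$ under $P$ exceeds $3a/4$. On this event the KLIEP objective tends to $-\infty$ along the ray through $\theta^*$ for every $\lambda\le a/2$. A different estimate of $\nabla\mathcal L$ is needed.

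### 2.3 Extrapolating the Normalization Term

Fix a sequence $(R_k)_{k\ge1}$ such that $R_1\ge1$ and $R_k/k$ is nondecreasing. Let $M_0=1$ and $M_k=R_1\cdots R_k$. Then
$$
R_k\ge k,\qquad M_k\ge k!,\qquad \binom kj M_jM_{k-j}\le M_k. \tag{1}
$$
For an integer $\ell\ge1$ and $s>0$ define
$$
\mathcal K(\ell,s)=\min\Big\{K>\ell:\ \sum_{k=\ell+1}^K\frac1{R_k}\ge s\Big\},
$$
with $\min\emptyset=\infty$. For $s=e$ this is essentially the *Bang degree* of [11].

Suppose that $\sum_k1/R_k=\infty$. Given a tolerance $\epsilon\in(0,1)$, set
$$
\ell=\lceil\log(2/\epsilon)\rceil,\qquad K=\mathcal K(\ell,e). \tag{2}
$$
For $\theta\in\Theta_D$ consider $g(s)=\mu(s\theta)$. We want $g(1)$. The derivative $g_t^{(i)}(0)$ is the joint cumulant under $Q$ of $f_t$ and $i$ copies of $\theta^\top f$, so it can be estimated without reweighting.

**Step 1: cumulants.** For $r=1,\dots,K$, take $r$ samples from $Q$ and form
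$$
\tilde f=\sum_{j=1}^r e^{2\pi\mathrm i j/r}f(x^{(j)}),\qquad Y^{(r)}=\frac1r\,\mathrm{Re}\big[(\theta^\top\tilde f)^{r-1}\tilde f\,\big].
$$
This is Good's formula [15]. Let $\hat g_{r-1}$ be the coordinatewise median-of-means of independent copies of $Y^{(r)}$. The group sizes are given in Section 4.2.

**Step 2: continuation.** Let $h_k=R_k^{-1}/\sum_{j=\ell+1}^KR_j^{-1}$. For $k=K,K-1,\dots,\ell+1$, update simultaneously
$$
\hat g_i\leftarrow\sum_{j=0}^{k-1-i}\hat g_{i+j}\frac{h_k^j}{j!},\qquad 0\le i\le k-2, \tag{3}
$$
and discard $\hat g_{k-1}$. The final value of $\hat g_0$ is the estimate $\hat\mu(\theta)$.

Each update advances the expansion point by $h_k$ and gives up one derivative. Divergence of $\sum_k1/R_k$ allows the point to travel from $0$ to $1$ in sufficiently short steps.

### 2.4 Sparsity-Inducing Norm

Let $\hat\mu_p$ be the coordinatewise median-of-means estimate of $\mathbb E_pf$. Start at $\theta^0=0$ and solve the convex quadratic programs
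$$
\theta^{j+1}\in\operatorname*{argmin}_{\theta\in\Theta_D}\ \big(\hat\mu(\theta^j)-\hat\mu_p\big)^\top\theta+\lambda\|\theta\|_1+\|\theta-\theta^j\|_1^2 . \tag{4}
$$
Every round uses fresh samples from $Q$. Return $\hat\theta=\theta^{j+1}$ as soon as $\|\theta^{j+1}-\theta^j\|_1\le4\epsilon$, and in any case after $J=\lfloor D/(4\epsilon^2)\rfloor+1$ rounds. The running time is polynomial in $m$, $n_p$ and $n_q$.

## 3. Support Consistency without Overlap

### 3.1 Notations

The Fisher information is $\mathcal I=\nabla^2\log N(\theta^*)=\mathrm{Cov}_p(f)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The constants $c$ and $C$ are positive and absolute unless stated otherwise. The parameters $\eta,\kappa,\alpha$ lie in $(0,1]$, and $\delta\in(0,1/2)$.

### 3.2 Assumptions

As in [1], the assumptions do not refer to the type or the graph of either network.

**Assumption 1 (Correct model).** $P=Q_{\theta^*}$ with $|S|\le d$, $\|\theta^*\|_w\le\beta/2$ and $\min_{t\in S}|\theta_t^*|\ge\eta$. The function $N$ is finite in a neighbourhood of $\Theta$, and $(\mathbb E_\theta|f_t|^j)^{1/j}\le j/2$ for all $\theta\in\Theta$, $t\in E$ and integers $j\ge2$.

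The moment condition holds when $|f_t|\le1$, and for uniformly sub-exponential features after scaling.

**Assumption 2 (Dependency).** $\mathcal I_{SS}$ is invertible and $\|\mathcal I_{SS}^{-1}\|_\infty\le1/\kappa$.

**Assumption 3 (Incoherence).** $\|\mathcal I_{S^cS}\mathcal I_{SS}^{-1}\|_\infty\le1-\alpha$.

These are population versions of the first two assumptions of [1], with dependency measured in the $\ell_\infty$ norm as in [16, 17]. An eigenvalue bound $\lambda_{\min}$ gives $\kappa=\lambda_{\min}/\sqrt d$.

**Assumption 4 (Smoothness).** For all $\theta,\xi\in\Theta$, $t\in E$ and $k\ge1$,
$$
\Big|\frac{d^k}{ds^k}\mu_t(\theta+s\xi)\Big|_{s=0}\Big|\le M_k .
$$

For a single $Q$ the function $\mu$ is always real analytic. The content of Assumption 4 is that its bounds do not depend on $m$ or $d$. We call $R_k=\varrho k$, with $\varrho\ge1$, the *analytic case*. Comparing sums with integrals gives, in this case,
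$$
\ell e^{s\varrho}\le\mathcal K(\ell,s)\le(\ell+1)e^{s\varrho}. \tag{5}
$$
Nothing is assumed about the size of the density ratio.

### 3.3 Sufficient Conditions for Successful Change Detection

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\sum_k1/R_k=\infty$. Put*
$$
\lambda=\frac{\alpha\kappa^2\eta^2}{4M_2},\qquad \epsilon=\frac{\alpha\lambda}{104},
$$
*and define $K$ by (2). If*
$$
n_p\ge C\epsilon^{-2}\log\frac m\delta,\qquad n_q\ge(CK^2D)^{2K}\log\frac m\delta, \tag{6}
$$
*then with probability at least $1-\delta$ we have $\operatorname{sign}\hat\theta=\operatorname{sign}\theta^*$ and $\|\hat\theta-\theta^*\|_\infty\le\eta/4$.*

The number $K$ depends only on $\alpha\kappa\eta$ and $(R_k)$. For fixed parameters, $n_p$ is thus independent of $d$ and $n_q$ is polynomial in $d$.

In the analytic case, incoherence can be removed at quasi-polynomial cost.

**Corollary 1.** *Suppose that Assumptions 1 and 4 hold with $R_k=\varrho k$, and that for some $\nu>0$*
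$$
\mathrm{Var}_\theta(\xi^\top f)\ge\nu\|\xi\|_\infty^2\qquad\text{for all }\theta\in\Theta,\ \xi\in\mathbb R^E. \tag{7}
$$
*Take $\lambda=\nu\eta/(6d)$ and $\epsilon=\lambda/13$. Then $\{t:|\hat\theta_t|>\eta/2\}=S$ with probability at least $1-\delta$, provided that*
$$
n_p\ge C\Big(\frac d{\nu\eta}\Big)^2\log\frac m\delta,\qquad n_q\ge\exp\Big(C_{\varrho,\beta}\log^2\frac{ed}{\nu\eta}\Big)\log\frac m\delta .
$$

### 3.4 Necessary Conditions and the Dichotomy

**Theorem 2.** *There are absolute constants $C$ and $c\le1/(eC)$ with the following property. Consider the binary setting with $\beta\le c$, $\eta\le\beta/2$, $\kappa\le1/2$ and $m\ge4d$. Let $\ell'=\lceil c\log(1/\eta)\rceil$, and let $L$ be an integer with*
$$
4\le L\le c\,\min\{\mathcal K(\ell',c),\ \beta^2d\}.
$$
*If an estimator outputs $S$ with probability at least $2/3$ for every pair $(P,Q)$ satisfying Assumptions 1–4, then*
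$$
n_p+n_q\ \ge\ \Big(\frac{\beta^2d}{CL}\Big)^{L/2}\,\frac{\log m}{\eta^2}.
$$

In the binary setting, let $n^*$ be the least $n$ for which such an estimator exists with $n_p=n_q=n$.

**Theorem 3 (Dichotomy).** *Fix $(R_k)$, $\alpha$, $\kappa\le1/2$ and $\beta\le c$, with $c$ as in Theorem 2. For every sufficiently small $\eta$, all sufficiently large $d$ (depending on $\eta$), and all $m\ge4d$, the following hold.*

*(a) If $\sum_kM_{k-1}/M_k=\infty$, then, with $K$ as in Theorem 1,*
$$
d^{\,(c/4)\mathcal K(\ell',c)}\log m\ \le\ n^*\ \le\ d^{\,2K+1}\log m .
$$
*In the analytic case, $n^*=d^{\Theta(\log(1/\eta))}\log m$.*

*(b) If $\sum_kM_{k-1}/M_k<\infty$, then $n^*=e^{\Theta(d)}\log m$.*

### 3.5 Discussions

The boundary is a fine one. The sequence $R_k=k\log(ek)$ permits polynomial sample sizes, whereas $R_k=k\log^{1.01}(ek)$ forces exponential ones.

Any initial segment $R_1,\dots,R_{k_0}$ can be continued by $R_k=R_{k_0}(k/k_0)^2$. Part (b) therefore shows that Assumptions 1–3 and finitely many derivative bounds never suffice for a subexponential guarantee.

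The hard instances contain one high-order factor, which is common to $P$ and $Q$ and cancels in the ratio. They can be written as pairwise MNs with hard constraints: append a variable $x_0$ that records the configuration, and use the factors $q(x_0)$ and $1\{x_u=(x_0)_u\}$. The lower bound concerns networks of unknown type. It makes no claim about pairs known to be Gaussian or Ising.

## 4. Proofs of the Main Theorems

### 4.1 The Proof Outline of Theorem 1

The first two lemmas control the estimated gradient.

**Lemma 1.** *Under Assumption 1, for $\theta\in\Theta_D$ and $r\le K$,*
$$
\mathbb EY^{(r)}=g^{(r-1)}(0),\qquad \mathbb E\big(Y_t^{(r)}\big)^2\le K^{4K}D^{2K-2}.
$$

**Lemma 2.** *Under Assumption 4, if Step 1 yields $\|\hat g_i-g^{(i)}(0)\|_\infty\le e^{-K}$ for all $i<K$, then $\|\hat\mu(\theta)-\mu(\theta)\|_\infty\le e^{-\ell}\le\epsilon/2$.*

The field $\hat\mu$ need not be the gradient of a convex function. Nevertheless, the output solves a small linear perturbation of the population program exactly.

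**Lemma 3.** *Under Assumption 1, suppose that $\|\hat\mu(\theta^j)-\hat\mu_p-\nabla\mathcal L(\theta^j)\|_\infty\le\epsilon$ in every round. Then the stopping rule is met within $J$ rounds, and for some $w$ with $\|w\|_\infty\le13\epsilon$,*
$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_D}\ \mathcal L(\theta)+w^\top\theta+\lambda\|\theta\|_1 . \tag{8}
$$

The last lemma is a primal-dual witness argument [16], with the fixed-point step of [17].

**Lemma 4.** *Under Assumptions 1–4, with $\lambda$ as in Theorem 1 and any $w$ with $\|w\|_\infty\le\alpha\lambda/8$, program (8) has a unique solution. It has the signs of $\theta^*$ and lies within $\eta/4$ of $\theta^*$ in $\ell_\infty$.*

### 4.2 Sample Complexity

Consider a variable with variance at most $\sigma^2$. By Chebyshev's and Hoeffding's inequalities, the median of $\lceil8\log(1/\delta')\rceil$ means, each over $\lceil4\sigma^2/\varepsilon^2\rceil$ copies, is within $\varepsilon$ of its expectation with probability at least $1-\delta'$.

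Apply this to $\hat\mu_p$ with $\sigma=1$, $\varepsilon=\epsilon/2$ and $\delta'=\delta/(2m^2)$. The first condition in (6) supplies enough samples.

Next apply it in Step 1 with $\sigma^2=K^{4K}D^{2K-2}$, $\varepsilon=e^{-K}$ and $\delta'=\delta/(2JKm^2)$. We may condition on $\theta^j$, because round $j$ uses fresh samples. Since $J\le De^{2K}$, the number of samples used from $Q$ is at most
$$
CJK^2e^{2K}K^{4K}D^{2K-2}\log\frac{2JKm^2}\delta\ \le\ (C'K^2D)^{2K}\log\frac m\delta .
$$
By Lemmas 1 and 2 and a union bound, the hypothesis of Lemma 3 holds with probability at least $1-\delta$. As $13\epsilon=\alpha\lambda/8$, Lemma 4 proves Theorem 1. ∎

For Corollary 1, the same argument gives (8) with $\|w\|_\infty\le\lambda$. Put $y=\hat\theta-\theta^*$. By (7), the identity $\nabla\mathcal L(\theta^*)=0$, and first-order optimality,
$$
\nu\|y\|_\infty^2\le y^\top\nabla\mathcal L(\hat\theta)\le\lambda\|y\|_1+\lambda\big(\|y_S\|_1-\|y_{S^c}\|_1\big)\le2\lambda d\|y\|_\infty .
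$$
Hence $\|y\|_\infty\le\eta/3$. The sample sizes follow from (5) and (6). ∎

### 4.3 The Proof Outline of Theorem 2

We use $d-1$ changes to separate the two samples, and hide the last change in the gap between them.

Let $A$ be a matching with $d-1$ edges. Put
$$
a=\tanh(\beta/2)\ge\beta/3,\qquad \tau=\tanh\eta,\qquad W(x)=\frac1{a(d-1)}\sum_{s\in A}f_s(x).
$$
Let $U_0$ be the uniform distribution and $U_1$ its tilt by $(\beta/2)\mathbf 1_A$. Then $W$ concentrates at $0$ under $U_0$ and at $1$ under $U_1$. We need a switch between these two values that is very flat at both of them and has controlled derivatives of every order.

**Lemma 5.** *For each $\Gamma\ge1$ there are $c_0,C_0>0$, depending only on $\Gamma$, with the following property. For all integers $\ell\ge1$ and $1\le L\le c_0\mathcal K(\ell,c_0)$, there is a trigonometric polynomial $\Phi(y)=\sum_{|j|\le L}\Phi_je^{\mathrm i\pi jy}$ such that, on $\mathbb R$,*
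$$
0\le\Phi\le1,\qquad \Phi(y)\le(2\pi|y|)^{L/2},\qquad 1-\Phi(y)\le(2\pi|y-1|)^{L/2}, \tag{9}
$$
*and, with the convention $0^0=1$,*
$$
\sum_j|\Phi_j|(\Gamma|j|)^k\le e^{C_0\ell}M_k\qquad\text{for all }k\ge0. \tag{10}
$$

Apply the lemma with $\Gamma=2000e$ and $\ell=\ell'$, taking $c\le c_0$. For each pair $t$ disjoint from the vertices of $A$, define
$$
dQ^t=\big(1-\tau f_t\,\Phi(W)\big)\,dU_0,\qquad \theta^t=\frac\beta2\mathbf 1_A+\eta\,\mathbf 1_{\{t\}},\qquad P^t=(Q^t)_{\theta^t}.
$$
Where the samples from $Q^t$ fall, the edge $t$ is switched off. Where the samples from $P^t$ fall, the common factor gives it weight $-\eta$, which cancels the change. The next two lemmas hold under the conditions of Theorem 2 when $c$ is small enough.

**Lemma 6.** *There is an absolute constant $C_1$ such that, with $\gamma=(C_1L/(\beta^2d))^{L/2}$, both $\chi^2(Q^t\|U_0)$ and $\chi^2(P^t\|U_1)$ are at most $4\eta^2\gamma$. Assumptions 1–3 hold for $(P^t,Q^t)$ with $\kappa=1/2$ and $\alpha=1$.*

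**Lemma 7.** *Each $Q^t$ satisfies Assumption 4.*

There are at least $m$ choices of $t$, since $m\ge4d$ and $d\ge4/c^3$ is large. Draw $t$ uniformly from $m$ of them. The mutual information between $t$ and the data is at most
$$
\max_t\big\{n_p\mathrm{KL}(P^t\|U_1)+n_q\mathrm{KL}(Q^t\|U_0)\big\}\le4(n_p+n_q)\eta^2\gamma .
$$
Recovering $S$ identifies $t$. By Fano's inequality, the mutual information must then be at least $\frac23\log m-\log2\ge\frac13\log m$. Thus $n_p+n_q\ge\log m/(12\eta^2\gamma)$. Since $L\ge4$, this proves Theorem 2 with $C=4C_1$. ∎

### 4.4 Proof of Theorem 3

(a) The upper bound is Theorem 1 with $D\le d$. For small $\eta$, the integer $L=\lfloor c\mathcal K(\ell',c)\rfloor$ is at least $4$, so $L/2\ge0.4\,c\mathcal K(\ell',c)$. For large $d$ it is admissible in Theorem 2, which gives the lower bound. The analytic case follows from (5).

(b) For small $\eta$ we have $\sum_{k>\ell'}1/R_k<c$, so $\mathcal K(\ell',c)=\infty$. Theorem 2 with $L=\lfloor c\beta^2d\rfloor$ gives $2n^*\ge e^{L/2}\log m$.

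For the upper bound, run (4) with $\hat\mu(\theta)$ replaced by the ratio of the sample means of $fe^{\theta^\top f}$ and $e^{\theta^\top f}$. Here $e^{-D}\le e^{\theta^\top f}\le e^D$. Accuracy $\epsilon e^{-D}/8$ in both means therefore gives accuracy $\epsilon/2$ in the ratio. By Hoeffding's inequality this takes $Ce^{4D}\epsilon^{-2}\log(Jm)$ samples per round. Lemmas 3 and 4 apply unchanged. ∎

## 5. Analysis of Assumptions

### 5.1 Absence of Phase Transitions

Suppose that $z\mapsto\mu_t(\theta+z\xi)$ is holomorphic and bounded by $B\ge1$ on $|z|\le r$, for all $\theta,\xi\in\Theta$ and $t\in E$. Cauchy's inequality then gives the analytic case of Assumption 4 with $\varrho=\max(1,B/r)$. For binary features, it is enough that $N$ has no zeros nearby. This is the absence of a phase transition in the sense of Lee and Yang.

**Proposition 1.** *Suppose that every $f_t$ takes values in $\{\pm1\}$, and that $N(\zeta)\ne0$ for all complex $\zeta$ within $\|\cdot\|_w$-distance $2r$ of $\Theta$. Then Assumption 4 holds with $R_k=\varrho k$ and $\varrho=\max(1,\beta\coth(r)/r)$.*

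The next lemma is a classical high-temperature estimate of Kirkwood–Salsburg type. It is also used for Lemma 7, and we prove it in the form that we need.

**Lemma 8.** *Let $\Pi$ be a finite product of complex measures $\Pi_u$, each of total mass one and total variation at most $\Lambda$. Let $\phi_B(x_B)$ be finitely many bounded complex potentials with*
$$
\max_u\sum_{B\ni u}(2\Lambda)^{|B|}\,\|e^{\phi_B}-1\|_\infty\le\frac13 .
$$
*Then $Z=\int e^{\sum\phi_B}d\Pi\ne0$. If $F$ depends only on $x_V$, then*
$$
\Big|Z^{-1}\int Fe^{\sum\phi_B}\,d\Pi\Big|\le(2\Lambda)^{|V|}\|F\|_\infty .
$$

### 5.2 Examples

**Proposition 2.** *In each of the following cases, the analytic case of Assumption 4 and the moment condition of Assumption 1 hold, with $\varrho$ independent of $m$ and $d$.*

*(a) (Weak interactions of any type.) $Q$ is a marginal of a law proportional to $e^{\sum\phi_B}d\Pi$, where $\Pi$ is any product probability measure,*
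$$
\max_u\sum_{B\ni u}2^{|B|}\|\phi_B\|_\infty\le\frac18,\qquad \beta\le\frac1{64}, \tag{11}
$$
*and $|f_t|\le1$.*

*(b) (Ferromagnets at any temperature.) In the binary setting, $Q$ is a marginal of an Ising model with arbitrary couplings $J_{uv}\ge0$ and fields $h_u\ge h>0$, and $\beta\le\tanh^2(h/2)/26$.*

*(c) (Dense Gaussians.) $Q=\mathcal N(0,\Omega^{-1})$ with $\Omega\succeq4I$, $f_{uv}=x_ux_v$ and $\beta\le1$.*

In (a) and (b), the number of hidden variables and the degrees are unrestricted. In (a) the potentials need only be measurable.

**Proposition 3.** *Consider the binary setting.*

*(a) If $Q(x_u\mid x_{-u})\ge p_0$ for all $u$ and $x$, then (7) holds with $\nu=4p_0^2e^{-4\beta}$.*

*(b) In Proposition 2(a), suppose that the observed coordinates are uniform under $\Pi$, that $S$ has maximum degree $\Delta\ge1$, and that both bounds in (11) are divided by $2048\Delta$. Then Assumptions 2 and 3 hold with $\kappa=3/4$ and $\alpha=2/3$.*

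For the networks in Proposition 3(b), Theorem 1 gives exact recovery from $d^{O(\log(1/\eta))}\log m$ samples for large $d$. For a ferromagnet as in Proposition 2(b), Proposition 3(a) applies whenever $h_u+\sum_vJ_{uv}$ is bounded at the observed nodes. Corollary 1 then gives exact recovery from $\exp(O(\log^2(d/\eta)))\log m$ samples. Neither conclusion involves an unverified condition on the Fisher information.

## 6. Discussion

### 6.1 Asymmetry between the Two Samples

In Theorem 1, only the sample used for the normalization term grows with $d$. Theorem 2 bounds $n_p+n_q$. Exchanging the two samples, or symmetrizing the estimator as proposed in [1], therefore cannot move the boundary between polynomial and exponential cost.

### 6.2 Comparison with Importance Sampling

The method also estimates the normalization term itself. In the analytic case, for $\theta\in\Theta_D$, we have $\log N(\theta)=\int_0^1\theta^\top\mu(s\theta)\,ds$ with a $\varrho D$-Lipschitz integrand. A Riemann sum and Lemmas 1 and 2 give additive error $\epsilon$ from $\exp(O(\log^2(eD/\epsilon)))$ samples of $Q$.

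When the log-ratio is concentrated, importance sampling needs about $e^{\mathrm{KL}(Q_\theta\|Q)}$ samples [8]. This is $e^{\Theta(d)}$ in the example of Section 2.2. The saving comes from smoothness, which a bound on a divergence does not express.

### 6.3 Limitations

The boundary in Theorem 3 is exact, but the two exponents in part (a) agree only up to constants, including those inside $\mathcal K$. The constants have not been optimized, and we make no claim about practical performance. The estimator takes $\beta$, $d$, $(R_k)$ and lower bounds on $\alpha,\kappa,\eta$ as inputs. Adaptation to these quantities remains open, as does the exact exponent in the analytic case.

## References

[1] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.* 45, 2017. arXiv:1407.0581.

[2] S. Liu, J. A. Quinn, M. U. Gutmann, T. Suzuki and M. Sugiyama. Direct learning of sparse changes in Markov networks by density ratio estimation. *Neural Comput.* 26, 2014.

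[3] F. Fazayeli and A. Banerjee. Generalized direct change estimation in Ising model structure. *ICML*, 2016. arXiv:1606.05302.

[4] B. Kim, S. Liu and M. Kolar. Two-sample inference for high-dimensional Markov networks. *J. R. Stat. Soc. B* 83, 2021. arXiv:1905.00466.

[5] A. Gangrade, B. Nazer and V. Saligrama. Limits on testing structural changes in Ising models. *NeurIPS*, 2020. arXiv:2011.03678.

[6] S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential networks. *Biometrika* 101, 2014.

[7] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[8] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[9] A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

[10] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1, 1953.

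[11] F. Nazarov, M. Sodin and A. Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233.

[12] R. W. Zwanzig. High-temperature equation of state by a perturbation method. I. *J. Chem. Phys.* 22, 1954.

[13] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[14] A. Kalavasis, I. Zadik and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

[15] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 1975.

[16] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inform. Theory* 55, 2009.

[17] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5, 2011.

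[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Section 1.3. Springer, 1983.

[19] T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions. II. *Phys. Rev.* 87, 1952.

[20] D. Ruelle. Characterization of Lee–Yang polynomials. *Ann. of Math.* 171, 2010.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Joint cumulants are multilinear and add over independent summands. A cumulant of order $k$ of $\tilde f$ is therefore $\sum_{j=1}^re^{2\pi\mathrm ijk/r}$ times the corresponding cumulant of $f$. This factor is $0$ for $1\le k<r$ and $r$ for $k=r$. In the moment-cumulant formula for $\mathbb E[(\theta^\top\tilde f)^{r-1}\tilde f_t]$, only the partition with one block survives. This proves the first claim.

By Assumption 1, $\|\tilde f_t\|_{L^{2r}}\le r^2$ and $\|\theta^\top\tilde f\|_{L^{2r}}\le r^2D$. Hölder's inequality gives $\|Y_t^{(r)}\|_{L^2}\le r^{2r}D^{r-1}\le K^{2K}D^{K-1}$. ∎

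### A.2 Proof of Lemma 2

The computation follows Bang's inequality [11, Lemma 2.1]. The steps satisfy $\sum_kh_k=1$ and $h_k\le1/(eR_k)$. Assumption 4 gives $\|g^{(k)}(s)\|_\infty\le M_k$ on $[0,1]$.

Let $s_k=\sum_{j=k+1}^Kh_j$. We show by downward induction that, when $k$ terms remain,
$$
\|\hat g_i-g^{(i)}(s_k)\|_\infty\le e^{i-k}M_i\qquad(0\le i<k).
$$
For $k=K$ this follows from the hypothesis. For the induction step, compare (3) with the Taylor expansion of $g^{(i)}$ at $s_k$. Its remainder is at most $M_kh_k^{k-i}/(k-i)!$. Since $M_{i+j}\le M_iR_k^j$ for $i+j\le k$, the new error is at most
$$
\sum_{j=0}^{k-i}e^{i+j-k}M_{i+j}\frac{h_k^j}{j!}\le e^{i-k}M_i\exp(eR_kh_k)\le e^{i-(k-1)}M_i .
$$
Finally take $k=\ell$ and $i=0$, and note that $s_\ell=1$. ∎

### A.3 Proof of Lemma 3

On $\Theta$, the entries of $\mu$ and of $\nabla^2\mathcal L$ have absolute value at most one. Thus $\nabla\mathcal L$ is 1-Lipschitz from $\ell_1$ to $\ell_\infty$.

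Let $F=\mathcal L+\lambda\|\cdot\|_1$ and $\sigma_j=\|\theta^{j+1}-\theta^j\|_1$. Comparing $\theta^{j+1}$ with $\theta^j$ in (4) gives
$$
F(\theta^{j+1})-F(\theta^j)\le\epsilon\sigma_j+\sigma_j^2/2-\sigma_j^2 .
$$
The right side is less than $-4\epsilon^2$ when $\sigma_j>4\epsilon$. By convexity,
$$
F(0)-\min_{\Theta_D}F\le\mathcal L(0)-\mathcal L(\theta^*)\le\|\nabla\mathcal L(0)\|_\infty\|\theta^*\|_1\le D .
$$
So the stopping rule is met within $J$ rounds.

In the last round, the optimality condition for (4) provides a subgradient $z$ of $\|\cdot-\theta^j\|_1^2$ at $\hat\theta$ such that $\hat\theta$ minimizes $(\hat\mu(\theta^j)-\hat\mu_p+z)^\top\theta+\lambda\|\theta\|_1$ over $\Theta_D$. We have $\|z\|_\infty\le2\sigma_j\le8\epsilon$. Put
$$
w=\hat\mu(\theta^j)-\hat\mu_p+z-\nabla\mathcal L(\hat\theta).
$$
Then $\|w\|_\infty\le\epsilon+8\epsilon+4\epsilon$, and $\hat\theta$ satisfies the optimality condition of the convex program (8). ∎

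### A.4 Proof of Lemma 4

Let $r=2\lambda/\kappa$. Since $M_2\ge2$, we have $r\le\eta/4$. Take $y$ supported on $S$ with $\|y\|_\infty\le r$. The vectors $\theta^*+sy$ for $s\in[0,1]$, and the vector $2\eta y/r$, are bounded coordinatewise by $2|\theta^*|$. They therefore lie in $\Theta_D$. Assumption 4 with $k=2$ gives
$$
\nabla\mathcal L(\theta^*+y)=\mathcal Iy+\mathcal R(y),\qquad \|\mathcal R(y)\|_\infty\le\frac{M_2}2\Big(\frac r{2\eta}\Big)^2=\frac{\alpha\lambda}8 .
$$

The continuous map
$$
y_S\mapsto-\mathcal I_{SS}^{-1}\big(\mathcal R(y)_S+w_S+\lambda\operatorname{sign}\theta_S^*\big)
$$
takes values of sup norm at most $(1+\alpha/4)\lambda/\kappa\le r$. By Brouwer's theorem it has a fixed point $y$. Put $\tilde\theta=\theta^*+y$ and $z=-(\nabla\mathcal L(\tilde\theta)+w)/\lambda$. Then $z_S=\operatorname{sign}\theta^*_S=\operatorname{sign}\tilde\theta_S$, and Assumption 3 gives
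$$
\|z_{S^c}\|_\infty\le(1-\alpha)(1+\alpha/4)+\alpha/4<1 .
$$

For $\theta\in\Theta_D$, the objective in (8) exceeds its value at $\tilde\theta$ by exactly
$$
\mathrm{KL}(Q_{\tilde\theta}\|Q_\theta)+\lambda\big(\|\theta\|_1-z^\top\theta\big).
$$
Both terms are nonnegative, so $\tilde\theta$ is a solution and both terms vanish at every solution $\theta$. The second then forces $\theta_{S^c}=0$. The first forces $(\theta-\tilde\theta)^\top f$ to be almost surely constant. Hence $\mathcal I_{SS}(\theta-\tilde\theta)_S=0$, and $\theta=\tilde\theta$. ∎

### A.5 Proof of Lemma 5

We start with the classical convolution of boxes [18], and pass it through a Bernstein polynomial to make it band-limited while keeping it flat.

**Construction.** Put $G=\frac\pi2\Gamma\cosh(\pi\Gamma)$ and $c_0=1/(8G)$. Let $I$ be the set of integers $k$ with $\ell<k<\Gamma L$. Since $\Gamma L\le\mathcal K(\ell,c_0)$, we have $\sum_{k\in I}1/R_k<c_0$.

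Let $\Xi$ be a sum of independent centred uniform variables. There are $\ell+3$ of half-width $b_0=1/(8(\ell+3))$, and one of half-width $b_k=G/R_k$ for each $k\in I$. Then $|\Xi|\le1/4$. The function
$$
\varphi(s)=\Pr\big(\tfrac12\le s-\Xi\le\tfrac32\big)
$$
vanishes on $[0,1/4]$ and equals one on $[3/4,1]$. Its Fourier transform satisfies
$$
|\hat\varphi(\omega)|\le\min\Big(1,\frac1{b_0|\omega|}\Big)^{\ell+3}\prod_{k\in I}\min\Big(1,\frac1{b_k|\omega|}\Big). \tag{12}
$$
Let $\sigma(y)=\sin^2(\pi y/2)$, and define
$$
\Phi(y)=\mathbb E\,\varphi(X/L),\qquad X\sim\mathrm{Bin}(L,\sigma(y)).
$$
This is a trigonometric polynomial of degree at most $L$ with values in $[0,1]$.

**Flatness.** We have $\Phi(y)\le\Pr(X\ge L/4)\le2^L\sigma(y)^{L/4}\le(2\pi|y|)^{L/2}$. The same argument applies to $1-\Phi$, because $1-\sigma(y)=\sigma(y-1)$. This proves (9).

**Coefficients.** Fourier inversion gives
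$$
\Phi(y)=\frac1{2\pi}\int\hat\varphi(\omega)\,T_\omega(y)\,d\omega,\qquad T_\omega(y)=\big(1+(e^{\mathrm i\omega/L}-1)\sigma(y)\big)^L .
$$
For real $y$, the base of this power has modulus at most one, and $|\sigma(y\pm\mathrm i\Gamma)-\sigma(y)|\le G$. Hence $|T_\omega(y\pm\mathrm i\Gamma)|\le e^{G|\omega|}$. Shifting the contour shows that the $j$-th coefficient of $T_\omega$ has modulus at most $\min(1,e^{G|\omega|-\pi\Gamma|j|})$.

When $\Gamma|j|>G|\omega|$, this is at most $e^{-2\Gamma|j|}$, and $\sum_je^{-2\Gamma|j|}(\Gamma|j|)^k\le3\,k!$. There are at most $1+2G|\omega|$ other indices with $|j|\le L$. They satisfy $\Gamma|j|\le\bar\omega:=\min(G|\omega|,\Gamma L)$. Therefore
$$
\sum_j|\Phi_j|(\Gamma|j|)^k\le\int|\hat\varphi(\omega)|\,\big[3\,k!+(1+2G|\omega|)\,\bar\omega^k\big]\,d\omega . \tag{13}
$$

Number the $k$ factors of $\bar\omega^k$ by $i=1,\dots,k$.

- If $i\le\ell$, pair the factor with one of the $b_0$ terms of (12). The product is at most $G/b_0$.
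- If $i\in I$, pair it with the $b_i$ term. The product is at most $R_i$.
- Otherwise $i\ge\Gamma L$, so $\bar\omega\le i\le R_i$.

For $k'=\min(k,\ell)$ we have $(G/b_0)^{k'}\le e^{G/b_0}k'!\le e^{G/b_0}M_{k'}$. At least three $b_0$ terms remain unused. Thus (13) is at most
$$
e^{G/b_0}M_k\int(4+2G|\omega|)\min\big(1,(b_0|\omega|)^{-3}\big)\,d\omega\le e^{C_0\ell}M_k .\qquad\blacksquare
$$

### A.6 Proof of Lemma 6

Under both $U_0$ and $U_1$, the features indexed by $S=A\cup\{t\}$ are independent signs and $f_t$ is centred. In particular $Q^t$ is a probability measure. Assumption 1 is immediate.

**Divergences.** By Hoeffding's lemma, $W$ under $U_0$ and $W-1$ under $U_1$ are centred and sub-Gaussian with variance proxy $1/(a^2(d-1))\le18/(\beta^2d)$. The sub-Gaussian moment bound and (9) give
$$
\mathbb E_{U_0}\Phi(W)^2\le\gamma,\qquad \mathbb E_{U_1}(1-\Phi(W))^2\le\gamma .
$$
So $\chi^2(Q^t\|U_0)\le\tau^2\gamma$. Since $e^{\eta f_t}\propto1+\tau f_t$,
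$$
\frac{dP^t}{dU_1}\propto(1+\tau f_t)\big(1-\tau f_t\Phi(W)\big)\propto1+Y,\qquad Y=\big(1-\Phi(W)\big)\frac{\tau^2+\tau f_t}{1-\tau^2}.
$$
Here $\mathbb E_{U_1}Y\ge0$ and $|Y|\le2\tau(1-\Phi(W))$. Hence $\chi^2(P^t\|U_1)\le\mathbb E_{U_1}Y^2\le4\eta^2\gamma$.

**Incoherence.** Partition the vertices into the edges of $S$ and singletons. Flipping all spins in one block preserves $P^t$ and $f_S$. A pair $s\notin S$ meets two different blocks, and flipping one of them negates $f_s$. Thus $\mathcal I_{S^cS}=0$.

**Dependency.** Let $\bar f=f_S-\mathbb E_{U_1}f_S$, and let $\xi\in\mathbb R^S$ satisfy $\|\xi\|_\infty\le1$. Then $|\bar f_s|\le2$ and $\|\xi^\top\bar f\|_{L^2(U_1)}\le\sqrt d$. Apply the Cauchy–Schwarz inequality to both terms of
$$
\mathrm{Cov}_{P^t}(f_s,\xi^\top f_S)=\mathbb E_{P^t}[\bar f_s\,\xi^\top\bar f]-\mathbb E_{P^t}[\bar f_s]\,\mathbb E_{P^t}[\xi^\top\bar f].
$$
This gives
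$$
\|\mathcal I_{SS}-\mathrm{Cov}_{U_1}(f_S)\|_\infty\le4\sqrt{d\,\chi^2(P^t\|U_1)}\le4\beta\sqrt{d\gamma}.
$$
For small $c$, the quantity $\gamma$ decreases in $L$ on $[4,c\beta^2d]$, so $\sqrt\gamma\le4C_1/(\beta^2d)$. Since $\beta^2d\ge4/c$, the last bound is at most $8C_1\sqrt c\le1/4$. The matrix $\mathrm{Cov}_{U_1}(f_S)$ is diagonal with entries at least $3/4$. Hence $\|\mathcal I_{SS}^{-1}\|_\infty\le2$. ∎

### A.7 Proof of Lemma 7

For complex $\zeta$ write $Z(\zeta)=\mathbb E_{U_0}e^{\zeta^\top f}$ and $\langle F\rangle_\zeta=\mathbb E_{U_0}[Fe^{\zeta^\top f}]/Z(\zeta)$. Let $\rho=1/13$, so that $4(e^\rho-1)\le1/3$. By Lemma 8, if $\|\zeta\|_w\le\rho$ then $Z(\zeta)\ne0$, and
$$
|\langle F\rangle_\zeta|\le2^{|V|}\quad\text{whenever }|F|\le1\text{ and }F\text{ depends only on }x_V. \tag{14}
$$

**One frequency.** Fix $\theta,\xi\in\Theta$ and $|j|\le L$. Let $\zeta_j=\frac{\mathrm i\pi j}{a(d-1)}\mathbf 1_A$, so that $\zeta_j^\top f=\mathrm i\pi jW$. For small $c$, the vector $\theta+z\xi+s\zeta_j$ has width at most $\rho/2$ whenever $|z|\le16$ and $s\in[0,1]$. Cauchy's inequality on a disc of radius $\rho/(2\beta)$, together with (14), gives
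$$
\big|\partial_z\langle W\rangle_{\theta+z\xi+s\zeta_j}\big|\le\frac{8\beta}{\rho a}\le312 .
$$
Now
$$
\langle e^{\mathrm i\pi jW}\rangle_{\theta+z\xi}=\frac{Z(\theta+z\xi+\zeta_j)}{Z(\theta+z\xi)}=\exp\Big(\mathrm i\pi j\int_0^1\langle W\rangle_{\theta+z\xi+s\zeta_j}\,ds\Big).
$$
At $z=0$ this is a characteristic function, so it has modulus at most one. For $|z|\le16$ its modulus is therefore at most $e^{1000|j||z|}$.

Let $|F|\le1$ depend on at most four spins. Since $\langle Fe^{\mathrm i\pi jW}\rangle_\zeta=\langle F\rangle_{\zeta+\zeta_j}\langle e^{\mathrm i\pi jW}\rangle_\zeta$, we obtain
$$
|\langle Fe^{\mathrm i\pi jW}\rangle_{\theta+z\xi}|\le16\,e^{1000|j||z|}.
$$
For $k\ge1$, apply Cauchy's inequality with radius $\min(16,k/(1000|j|))$, and use $k!\le k^k$. The $k$-th derivative at $z=0$ is at most
$$
16\max\big\{k!\,(e/16)^k,\ (1000e|j|)^k\big\}\le16\cdot2^{-k}\big(k!+(\Gamma|j|)^k\big).
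$$

**Summing over frequencies.** Let $H(z)=\langle F\,\Phi(W)\rangle_{\theta+z\xi}$. By (10), $|H^{(k)}(0)|\le32\,e^{C_0\ell'}2^{-k}M_k$. If $c\le1/(2C_0)$, then $\tau e^{C_0\ell'}\le e^{C_0}\sqrt\eta$. Since $\eta\le c$, a further reduction of $c$ gives
$$
\tau|H^{(k)}(0)|\le\tfrac18\,2^{-k}M_k\qquad(k\ge1). \tag{15}
$$

**The quotient.** Fix $s\in E$, and let $g(z)=\mu_s(\theta+z\xi)$ be computed with the base measure $Q^t$. Then
$$
g\,(1-\tau H_2)=H_0-\tau H_1,
$$
where $H_0$, $H_1$ and $H_2$ are the values of $\langle\cdot\rangle_{\theta+z\xi}$ at $f_s$, $f_sf_t\Phi(W)$ and $f_t\Phi(W)$, respectively. Both $H_1$ and $H_2$ satisfy (15). By (14), $|H_0^{(k)}(0)|\le4\,k!\,16^{-k}\le M_k/4$. Also $|g(0)|\le1$ and $|H_2(0)|\le1$.

Suppose that $|g^{(i)}(0)|\le M_i$ for all $i<k$. Leibniz's rule and (1) give
$$
(1-\tau)|g^{(k)}(0)|\le\frac{M_k}4+\frac{M_k}{16}+\frac18\sum_{j=1}^k\binom kj2^{-j}M_jM_{k-j}\le\frac7{16}M_k .
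$$
Since $\tau\le1/2$, the induction closes. ∎

### A.8 Proof of Lemma 8

We use induction on the number of potentials and, for a fixed family, on $|V|$. With no potentials the claim is clear. Put $g_B=e^{\phi_B}-1$ and $\sigma_B=(2\Lambda)^{|B|}\|g_B\|_\infty$, and write $\langle\cdot\rangle$ for normalized integrals.

Adding $\phi_B$ to a smaller family multiplies $Z$ by $1+\langle g_B\rangle$. By induction this factor has modulus at least $1-\sigma_B>0$. Hence $Z\ne0$, and the case $V=\emptyset$ follows.

Now take $u\in V$, and let $B_1,\dots,B_r$ be the sets in the family that contain $u$. A subscript $j$ refers to the family with $B_{j+1},\dots,B_r$ removed. Telescoping gives
$$
Z_r\langle F\rangle_r=Z_0\Big\langle\int F\,d\Pi_u\Big\rangle_0+\sum_{j=1}^rZ_{j-1}\langle Fg_{B_j}\rangle_{j-1}.
$$
We have $|Z_j/Z_r|\le\prod_i(1-\sigma_{B_i})^{-1}\le3/2$ and $|V\cup B_j|\le|V|-1+|B_j|$. The induction hypothesis yields
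$$
|\langle F\rangle_r|\le\tfrac32(2\Lambda)^{|V|-1}\big(\Lambda+\tfrac13\big)\|F\|_\infty\le(2\Lambda)^{|V|}\|F\|_\infty,
$$
because $\Lambda\ge1$. ∎

### A.9 Proof of Proposition 1

Let $\zeta$ be within distance $r$ of $\Theta$. Then
$$
N(\zeta+y\mathbf 1_{\{t\}})=N(\zeta)\big(\cosh y+\mu_t(\zeta)\sinh y\big).
$$
If $|\mu_t(\zeta)|>\coth r$, this vanishes at $y=-\operatorname{artanh}(1/\mu_t(\zeta))$, which satisfies $|y|<r$. That contradicts the hypothesis. So $|\mu_t(\theta+z\xi)|\le\coth r$ for $|z|\le r/\beta$, and Cauchy's inequality applies. ∎

### A.10 Proof of Proposition 2

(a) For $|z|\le1$, the vector $\zeta=\theta+z\xi$ has width at most $1/32$. Add the potentials $\zeta_tf_t$ to the family. The weighted sum in (11) is then at most $1/4$, and every potential has norm at most $1/8$. Since $e^y-1\le4y/3$ on $[0,1/8]$, Lemma 8 applies with $\Lambda=1$. It gives $|\mu_t(\zeta)|\le4$, so we may take $\varrho=4$.

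(b) Identify a configuration of all spins, hidden ones included, with its set $X$ of negative spins. Write $z^X=\prod_{u\in X}z_u$. We use two published results.

- The Lee–Yang theorem [19]: if all $J_{uv}\ge0$, then $\sum_X\exp(\sum J_{uv}x_ux_v)\,z^X$ has no zero in the open unit polydisc.
- Asano contraction (see [20]): if $\sum_X a_Xz^X$ and $\sum_X b_Xz^X$ have no zero in that polydisc, then neither has $\sum_X a_Xb_Xz^X$.

Let $\Lambda=\coth(h/2)$ and $\|\zeta\|_w\le1/(13\Lambda^2)$. For $|z_u|<1$,
$$
\sum_Xe^{\zeta^\top f(x)}e^{-h|X|}z^X=\prod_u(1+e^{-h}z_u)\int e^{\zeta^\top f}d\Pi,
$$
where $\Pi_u$ has total mass one and weights proportional to $1$ and $e^{-h}z_u$. Its total variation is at most $\Lambda$. By convexity, $4\Lambda^2(e^{1/(13\Lambda^2)}-1)\le4(e^{1/13}-1)\le1/3$. Lemma 8 shows that this polynomial has no zero in the polydisc.

Take its coefficientwise product with the Lee–Yang polynomial, and evaluate at $z_u=e^{h-2h_u}$. The value is a positive multiple of $N(\zeta)$, so $N(\zeta)\ne0$. Proposition 1 applies with $r=1/(52\Lambda^2)$.

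(c) Write $\theta^\top f=\frac12x^\top A_\theta x$ with $A_\theta$ symmetric. Then $\|A_\theta\|_{\rm op}\le2\|\theta\|_w\le2$. The covariance $\Sigma=(\Omega-A_\theta)^{-1}$ of $Q_\theta$ has operator norm at most $1/2$. Its $k$-th derivative in the direction $\xi$ is $k!(\Sigma A_\xi)^k\Sigma$, whose entries are at most $k!$ in absolute value. Finally, $\mathbb E_\theta|x_ux_v|^j\le2^{-j}(2j-1)!!\le(j/2)^j$. ∎

### A.11 Proof of Proposition 3

(a) Under $Q_\theta$, every single-site conditional probability is at least $p_1=p_0e^{-2\beta}$. Choose $(u,v)$ with $|\xi_{uv}|=\|\xi\|_\infty$ and condition on the other spins. Each of the four values of $(x_u,x_v)$ has probability at least $p_1^2$. For any constant $y$, Parseval's identity shows that the sum of $(\xi^\top f-y)^2$ over these four values is at least $4\xi_{uv}^2$. The conditional variance, and hence the variance, is at least $4p_1^2\|\xi\|_\infty^2$.

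(b) Let $\xi$ be supported on $S$ with $\|\xi\|_\infty\le1$, so that $\|\xi\|_w\le\Delta$. Fix $t\in E$. Let $\Psi(y)$ be the covariance of $f_t$ and $\xi^\top f$ after all potentials of $P$, including $\theta^*$, are multiplied by a complex number $y$.

For $|y|\le2048\Delta$ and an additional tilt $z\xi$ with $|z|\le1/(64\Delta)$, the argument in A.10(a) bounds the mean of $f_t$ by $4$. Cauchy's inequality in $z$ gives $|\Psi(y)|\le256\Delta$. Under the uniform law the features are centred and orthonormal, so $\Psi(0)=\xi_t$. Schwarz's lemma gives
$$
|(\mathcal I\xi)_t-\xi_t|=|\Psi(1)-\Psi(0)|\le\frac{512\Delta}{2048\Delta}=\frac14 .
$$
Thus $\|\mathcal I_{SS}-I\|_\infty\le1/4$ and $\|\mathcal I_{S^cS}\|_\infty\le1/4$. It follows that $\|\mathcal I_{SS}^{-1}\|_\infty\le4/3$ and $\|\mathcal I_{S^cS}\mathcal I_{SS}^{-1}\|_\infty\le1/3$. ∎
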